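\documentclass[12pt]{amsart}

\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A direct proof of the CLT for random exponents]
{A direct proof of the Central Limit Theorem \\ for random exponents \\
in the Weak Operator Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_1,A_2,\ldots$ be i.i.d.\ Bochner measurable random operators on a real
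Hilbert space, with norms bounded by a constant. Dzhenzher proved that the matrix
elements of $\sqrt n\,(e^{A_1/n}\cdots e^{A_n/n}-e^{\E A_1})$ are asymptotically
Gaussian. We prove this theorem by one Taylor expansion of an explicit function and
one telescoping sum. The only limit theorem used is L\'evy's continuity theorem.
Under the same assumptions on the operators, the proof works on any real Banach
space and gives the rate $O(1/\sqrt n)$ for the characteristic functions.
\end{abstract}

\maketitle

\section{Introduction}

Compositions $e^{A_1/n}\cdots e^{A_n/n}$ of exponents of i.i.d.\ random operators
are a noncommutative analogue of sample means. They obey the Law of Large Numbers
(LLN) with the limit $e^{\E A_1}$. See \cite{EH} for a version for matrices,
\cite{DS} for uniformly bounded generators in the Weak Operator Topology (WOT), and
\cite{Kom} for Bochner integrable generators in the norm topology.

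The following works on the Central Limit Theorem (CLT) are related to this note.
\begin{itemize}
\item In \cite{Berger,Watkins} there are $n$ factors at distance of order
$1/\sqrt n$ from the identity. In this scaling the product itself has a random limit.

\item In \cite{Norman} finite-dimensional Markov processes with small steps are
studied. Their fluctuations around a deterministic trajectory are asymptotically normal.

\item In \cite{LSW} a product of random matrices arising in Oja's algorithm is
expanded into orthogonal terms by the Hoeffding decomposition. The higher-order terms
are estimated, and a CLT is applied to the linear one.

\item In \cite{Dzh} the CLT in WOT is proved for
$\sqrt n\,(e^{A_1/n}\cdots e^{A_n/n}-e^{\E A_1})$, where the $A_k$ act on a real
Hilbert space and their norms are bounded by a constant.
\end{itemize}

We give a simpler proof of the last result. The proof in \cite{Dzh}, the only one we
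know of, approximates the normalized composition by a sum which is linear in the
operators $A_k-\E A_k$, and applies the martingale CLT to this sum. The approximation
needs a rate of convergence in the Chernoff formula and a mean-square LLN for the
partial products. The latter is derived from an expansion over subsets of indices, a
lemma of \cite{DS}, and a Burkholder-type inequality.

None of these steps occurs here. We do not approximate the composition by a sum, and
we do not invoke any LLN or CLT. Instead we write down the Gaussian characteristic
function that the theorem predicts, as a function of time and of the initial
operator. Taylor's formula shows that absorbing one factor $e^{A_k/n}$ changes its
mean by $O(n^{-3/2})$. There are $n$ factors, so the theorem follows.

The idea of adding up one-step Taylor errors goes back to Lindeberg
\cite{Lindeberg}; see also Trotter \cite{Trotter}. Evaluating a function built from
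the limit process along the discrete one is the idea of the Petrovsky--Kolmogorov
method \cite{Khinchin}. Our contribution is the choice of the function
\eqref{eq:f}, with which these classical ideas apply directly to compositions of
operators.

The statements are collected in \S\ref{s:main} and proved in \S\ref{s:proof}.

\section{Background and statements}\label{s:main}

Let $\Xcal$ be a real Banach space, and let $\Lcal(\Xcal)$ be the algebra of bounded
operators on $\Xcal$ with the operator norm. By a \textbf{\emph{random operator}} we
mean a Bochner measurable map from a probability space to $\Lcal(\Xcal)$. Its
\textbf{\emph{expected value}} is the Bochner integral. We use two standard facts
\cite[Chapter~II]{DU}: the Bochner integral commutes with bounded linear maps, and a
random operator lies almost surely in a fixed separable subspace. By the second fact,
Fubini's theorem applies to bounded continuous functions of independent random
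operators.

Throughout the paper, $A,A_1,A_2,\ldots$ are i.i.d.\ random operators, and
$\norm A\leq\rho$ almost surely for a constant $\rho$. Put
\[
    M:=\E A,\qquad B:=A-M,\qquad
    \xi_n:=\sqrt n\left(e^{A_1/n}\cdots e^{A_n/n}-e^{M}\right).
\]

\begin{theorem}[{\cite[Theorem~2.1]{Dzh}}]\label{t:clt}
Suppose that the i.i.d.\ random operators $A,A_1,A_2,\ldots$ act on a real Hilbert
space $\Hcal$, and that $\norm A\leq\rho$. Define an operator on $\Hcal^{\otimes2}$ by
\[
    \Sigma:=\int_0^1\left(e^{sM}\right)^{\otimes2}\,\E\left(B^{\otimes2}\right)
    \left(e^{(1-s)M}\right)^{\otimes2}ds.
\]
Then $\xi_n$ converges to $N(0,\Sigma)$ in distribution in WOT, that is,
\[
    \langle y,\xi_nx\rangle\xrightarrow[n\to\infty]{d}
    N\left(0,\langle y^{\otimes2},\Sigma x^{\otimes2}\rangle\right)
    \qquad\text{for all }x,y\in\Hcal.
\]
\end{theorem}

As in \cite{Dzh}, the convergence in WOT is understood in the sense of the last
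display; zero variance is allowed. The inner product plays no role in our argument,
so we prove the following more general statement.

\begin{theorem}\label{t:char}
Suppose that the i.i.d.\ random operators $A,A_1,A_2,\ldots$ act on a real Banach
space $\Xcal$, and that $\norm A\leq\rho$. Let $\varphi\colon\Lcal(\Xcal)\to\R$ be a
bounded linear functional, and put
\[
    \sigma_\varphi^2:=\int_0^1\E\left[\varphi\left(e^{sM}Be^{(1-s)M}\right)^2\right]ds.
\]
Then there is a constant $C$, depending only on $\rho$ and $\norm\varphi$, such that
\[
    \abs{\E e^{i\varphi(\xi_n)}-e^{-\sigma_\varphi^2/2}}\leq\frac{C}{\sqrt n}
    \qquad\text{for all }n\geq1.
\]
\end{theorem}

Since $\varphi$ may be any linear combination of matrix elements,
Theorem~\ref{t:char} also shows that finitely many matrix elements of $\xi_n$
converge jointly to a Gaussian vector.

\section{Proof of the main result}\label{s:proof}

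Fix $\varphi$ and $n$, and put $h:=1/n$. Every $O(\cdot)$ below is an almost sure
bound, in norm or in absolute value, with a constant depending only on $\rho$ and
$\norm\varphi$. Note that $\norm M\leq\rho$, $\norm B\leq2\rho$ and $\E B=0$.

For $0\leq s\leq t\leq1$ and non-random $U,V\in\Lcal(\Xcal)$ put
\[
    g_{s,t}(V):=\varphi\left(e^{sM}Be^{(t-s)M}V\right),\qquad
    q_t(U,V):=\int_0^t\E\left[g_{s,t}(U)\,g_{s,t}(V)\right]ds.
\]
Thus $q_t$ is a non-random symmetric bilinear form with
$q_t(U,V)=O(\norm U\norm V)$. Write $q_t(V):=q_t(V,V)\geq0$, and define the
non-random function
\begin{equation}\label{eq:f}
    f_t(V):=\exp\left(i\sqrt n\,\varphi\left(e^{tM}V\right)-\tfrac12\,q_t(V)\right).
\end{equation}
Clearly, $f_t$ is continuous, $\abs{f_t}\leq1$, $q_0=0$ and $q_1(I)=\sigma_\varphi^2$.

\begin{lemma}\label{l:step}
For $0\leq t\leq1-h$ and non-random $V\in\Lcal(\Xcal)$ with $\norm V\leq e^\rho$,
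\[
    \E f_t\left(e^{hA}V\right)=f_{t+h}(V)+O(h^{3/2}).
\]
\end{lemma}

\begin{proof}
Put $W:=e^{hM}V$. The exponential series gives $e^{hA}V=W+hBV+O(h^2)$. Hence
\begin{align}
    \varphi\left(e^{tM}e^{hA}V\right)
        &=\varphi\left(e^{(t+h)M}V\right)+h\alpha+O(h^2),
        &\alpha&:=\varphi\left(e^{tM}BV\right),\label{eq:lin}\\
    q_t\left(e^{hA}V\right)
        &=q_t(W)+2h\beta+O(h^2),
        &\beta&:=q_t(W,BV).\label{eq:quad}
\end{align}
The random variables $\alpha$ and $\beta$ are $O(1)$. They are values of non-random
bounded linear functionals at $B$, so $\E\alpha=\E\beta=0$.

For $s\leq t$ we have $g_{s,t+h}(V)=g_{s,t}(W)$. For $t\leq s\leq t+h$ we have
$g_{s,t+h}(V)=\alpha+O(h)$, because $e^{sM}=e^{tM}+O(h)$ and $e^{(t+h-s)M}=I+O(h)$.
Splitting the integral that defines $q_{t+h}(V)$ at $s=t$, we get
\begin{equation}\label{eq:time}
    q_{t+h}(V)=q_t(W)+h\E\alpha^2+O(h^2).
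\end{equation}

Since $\sqrt n=h^{-1/2}$, formulas \eqref{eq:f}--\eqref{eq:time} give
\begin{align*}
    \frac{f_t\left(e^{hA}V\right)}{f_{t+h}(V)}
    &=\exp\left(i\sqrt h\,\alpha-h\beta+\tfrac h2\E\alpha^2+O(h^{3/2})\right)\\
    &=1+i\sqrt h\,\alpha-h\beta+\tfrac h2\left(\E\alpha^2-\alpha^2\right)+O(h^{3/2}),
\end{align*}
where we used $e^z=1+z+z^2/2+O(\abs z^3)$ for $z=O(\sqrt h)$. The three middle terms
have mean zero. Take the expectation and multiply by $f_{t+h}(V)$, which has absolute
value at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:char}]
Put $V_n:=I$ and $V_k:=e^{hA_{k+1}}V_{k+1}$ for $k=n-1,\ldots,0$. Then
$\norm{V_{k+1}}\leq e^\rho$, and $V_{k+1}$ is independent of $A_{k+1}$. Integrating
first over $A_{k+1}$ and using Lemma~\ref{l:step}, we obtain
\[
    \E f_{kh}(V_k)=\E f_{(k+1)h}(V_{k+1})+O(h^{3/2}),\qquad k=0,\ldots,n-1.
\]
The sum of these $n$ equalities is $\E f_0(V_0)=f_1(I)+O(\sqrt h)$, that is,
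\[
    \E\exp\left(i\sqrt n\,\varphi\left(e^{A_1/n}\cdots e^{A_n/n}\right)\right)
    =\exp\left(i\sqrt n\,\varphi\left(e^{M}\right)-\tfrac12\sigma_\varphi^2\right)
    +O(1/\sqrt n).
\]
It remains to multiply by the number $\exp(-i\sqrt n\,\varphi(e^M))$, which has
absolute value $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
For $u\in\R$ take $\varphi(T):=u\langle y,Tx\rangle$. The identity
$\langle y,Tx\rangle^2=\langle y^{\otimes2},T^{\otimes2}x^{\otimes2}\rangle$ with
$T=e^{sM}Be^{(1-s)M}$ shows that
$\sigma_\varphi^2=u^2\langle y^{\otimes2},\Sigma x^{\otimes2}\rangle$. So, by
Theorem~\ref{t:char},
\[
    \E e^{iu\langle y,\xi_nx\rangle}\xrightarrow[n\to\infty]{}
    \exp\left(-\tfrac12u^2\langle y^{\otimes2},\Sigma x^{\otimes2}\rangle\right)
    \qquad\text{for every }u\in\R.
\]
By L\'evy's continuity theorem, pointwise convergence of characteristic functions to
a characteristic function implies convergence in distribution.
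\end{proof}

\end{document}
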